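\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\VaR}{\mathrm{VaR}}
\newcommand{\AVaR}{\mathrm{AVaR}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\Rr}{\mathcal{R}_\rho}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\fm}{\mathfrak{m}}
\newcommand{\hmu}{\widehat\mu_u}
\newcommand{\hG}{\widehat G}

\begin{document}

\title{Instance optimality of the empirical plug-in estimator for risk measures of collective risks}
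\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the estimation of a risk measure of the sum of $n$ i.i.d.\ claims from $u$ observed claims. We show that the empirical plug-in estimator is optimal at every single claim distribution, in finite samples and however heavy the tails are. With high probability, its value lies between the true premiums of two distributions that cannot be distinguished from the actual one with a constant fraction of the data. For the Value at Risk this holds for all $n$ and $u$. If $u=O(n)$ and the claims have a mean, it holds for every law-invariant coherent risk measure that is finite at the exponential distribution. For extreme quantile levels, and for general coherent risk measures when $u\gg n$, a logarithmic factor in the sample size is lost. We determine the exact order of this factor.
\end{abstract}

\section{Introduction}\label{sec:intro}

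Consider an insurance collective of $n$ independent risks with common claim distribution $\mu$. Its total claim has the law $\mu^{*n}$, to which a law-invariant risk measure $\rho$ assigns a premium $\Rr(\mu^{*n})$. The insurer knows $\mu$ only through $u$ independent past claims $Y_1,\dots,Y_u$, and $u$ is often of the same order as $n$. With $\hmu:=\frac1u\sum_{i=1}^u\delta_{Y_i}$, the \emph{empirical plug-in estimator} of the premium is $\Rr(\hmu^{*n})$.

Lauer and Z\"ahle \cite{LZ15} proved for a large class of risk measures that
\begin{equation}\label{eq:LZ}
\frac{\Rr(\hmu^{*n})-\Rr(\mu^{*n})}{n}=(\widehat m_u-m)+o(n^{-1/2})\qquad\text{a.s.},
\end{equation}
provided $u/n$ has a limit in $(0,\infty)$ and $\mu$ has a moment of order greater than two. Here $m$ and $\widehat m_u$ are the true and the empirical mean. The normal approximation with estimated parameters, studied in \cite{KZ11}, has the same expansion. However, the simulations in \cite{LZ15} show large errors of both estimators for heavy-tailed claims, and (\ref{eq:LZ}) does not apply when the total claim is far from normal. Is the plug-in estimator to blame for such errors, or do the data not contain more information?

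The available theory does not decide this. A bootstrap bias correction is studied in \cite{LZ17}. Pitts \cite{Pitts} treats a fixed claim number distribution, and the finite-sample bounds of \cite{BT} concern direct observations of the risk to be measured. The measure $\hmu^{*n}$ is also the bootstrap distribution of a sum, and its weak limits are well understood \cite{AG,Ath,CM}. For infinite variance and $u=n$ they can be random. Huang, Lam and Liu \cite{HLL} show that tail probabilities of sums computed from $\hmu$ can be unreliable for heavy-tailed $\mu$. These results do not compare the plug-in estimator with all other estimators at a given $\mu$, $n$ and $u$.

In this article we make that comparison. Our benchmark is a local form of the modulus of continuity of Donoho and Liu \cite{DL}; see \cite{CL,DLSV} for such benchmarks in other problems. For $K\ge1$ and $\varepsilon>0$ let
\begin{equation}\label{eq:ball}
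\cU_K(\mu,\varepsilon):=\big\{\nu:\ \nu\le K\mu,\ \chi^2(\nu|\mu)\le K\varepsilon\big\},
\end{equation}
where $\nu$ runs through the probability measures on $\R$. A member of this set has tails at most $K$ times those of $\mu$. It cannot be distinguished reliably from $\mu$ with $1/(2K\varepsilon)$ observations. The spread of the premium over (\ref{eq:ball}) is therefore an error that no estimator can avoid at that sample size. We prove that, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\inf_{\nu\in\cU_K(\mu,\kappa/u)}\Rr(\nu^{*n})\ \le\ \Rr(\hmu^{*n})\ \le\ \sup_{\nu\in\cU_K(\mu,\kappa/u)}\Rr(\nu^{*n}).
\end{equation}
There is no remainder term, and $K$ depends only on $\delta$. For the Value at Risk at levels in $[p,1-p]$, and for any monotone function of these quantiles, one can take
\begin{equation}\label{eq:kappa}
\kappa=\log\Big(2+\min\Big\{u,\ \frac un\log\frac1p,\ \frac1p\Big\}\Big).
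\end{equation}
For fixed $p$ this is bounded uniformly in $\mu$, $n$ and $u$. For a coherent $\rho$ one can take $\kappa$ of order $\log(2+\rho(\cE)\,u/n)$, where $\cE$ is standard exponential. This is bounded in the regime of \cite{LZ15}. The order (\ref{eq:kappa}) is best possible in all three parameters, and the order $\log(u/n)$ is best possible for coherent risk measures.

Thus, whenever $\kappa$ is bounded, no estimator outperforms the plug-in estimator by more than a constant factor in the sample size and a factor two in the error. This includes estimators that are told in advance that the claim distribution is one of two given laws. Moreover, the same two distributions witness (\ref{eq:main}) for all risk measures of the respective class. This is a counterpart, beyond the normal regime, of the fact that the leading term in (\ref{eq:LZ}) does not involve $\rho$.

With $\kappa$ of order $\log u$, one can get (\ref{eq:main}) by enclosing $\hmu$ itself in the stochastic order. This device is used for auctions and related monotone problems in \cite{GHTZ,GHZ}. It cannot give a bounded $\kappa$, because for continuous $\mu$ such an enclosure costs a $\chi^2$-distance of order $(\log u)/u$; see \cite{GP}. We use it only for a few extreme claims. For all other claims, we show that their estimation errors act on the sum essentially through one number, a winsorized mean.

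Section \ref{sec:results} contains the results, and Section \ref{sec:illu} applies them to common risk measures. All proofs are given in Section \ref{sec:proofs}.

\section{Results}\label{sec:results}

Let $L^0$ and $L^1$ refer to an atomless probability space. A map $\rho:L^1\to\R\cup\{\infty\}$ is \emph{coherent} if it is nondecreasing, subadditive and positively homogeneous, and if it is cash additive, that is, $\rho(X+c)=\rho(X)+c$ for $c\in\R$. For a law-invariant $\rho$ and $X$ with law $\fm$ we write $\Rr(\fm):=\rho(X)$. The lower $\alpha$-quantile of $X$ is denoted by $\VaR_\alpha(X)$ or $\VaR_\alpha(\fm)$. We call $\rho:L^0\to\R$ \emph{trimmed at $p$} if
\[
\VaR_\alpha(X)\le\VaR_\alpha(X')\ \text{ for all }\alpha\in[p,1-p]\quad\Longrightarrow\quad\rho(X)\le\rho(X').
\]

Throughout, $n,u\in\N$ are arbitrary and $Y_1,\dots,Y_u$ are i.i.d.\ with law $\mu$ on $\R$. We put $\chi^2(\nu|\mu):=\int(d\nu/d\mu-1)^2d\mu$ if $\nu\ll\mu$, and $\chi^2(\nu|\mu):=\infty$ otherwise. For $\ell\in[1,\infty)$ and $p\in(0,1/4]$ let
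\[
\kappa_1(\ell):=\log\Big(2+\min\Big\{u,\frac{u}{n}\,\ell\Big\}\Big),\qquad
\kappa_2(p):=\log\Big(2+\min\Big\{u,\frac un\log\frac1p,\frac1p\Big\}\Big).
\]

\begin{theorem}[Coherent risk measures]\label{thm:coh}
For every $\delta\in(0,1)$ there is a constant $K$, depending only on $\delta$, with the following property. Let $\mu$ have a finite mean and let $\ell\ge1$. Then with probability at least $1-\delta$ there are $\nu_-,\nu_+\in\cU_K(\mu,\kappa_1(\ell)/u)$ such that
\[
\Rr(\nu_-^{*n})\le\Rr(\hmu^{*n})\le\Rr(\nu_+^{*n})
\]
simultaneously for all law-invariant coherent $\rho$ with $\rho(\cE)\le\ell$.
\end{theorem}

The next theorem makes no assumption on $\mu$. For fixed $p$, the factor $\kappa_2(p)$ stays bounded also when $u/n\to\infty$.

\begin{theorem}[Quantiles]\label{thm:var}
For every $\delta\in(0,1)$ there is a constant $K$, depending only on $\delta$, with the following property. Let $\mu$ be arbitrary and $p\in(0,1/4]$. Then with probability at least $1-\delta$ there are $\nu_-,\nu_+\in\cU_K(\mu,\kappa_2(p)/u)$ such that
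\[
\VaR_\alpha(\nu_-^{*n})\le\VaR_\alpha(\hmu^{*n})\le\VaR_\alpha(\nu_+^{*n})\qquad\text{for all }\alpha\in[p,1-p].
\]
\end{theorem}

Consequently (\ref{eq:main}) holds under the following assumption, with $K$ the larger of the two constants.

\begin{assumption}\label{ass}
One of the following holds:
\begin{itemize}
\item[(a)] $\rho$ is law-invariant and coherent, $\rho(\cE)\le\ell$, $\mu$ has a finite mean, and $\kappa=\kappa_1(\ell)$.
\item[(b)] $\rho$ is trimmed at $p$, and $\kappa=\kappa_2(p)$.
\end{itemize}
\end{assumption}

Call an estimator \emph{$\varepsilon$-accurate at $\nu$} if, for claims drawn from $\nu$, it lies within $\varepsilon$ of $\Rr(\nu^{*n})$ with probability at least $3/4$.

\begin{corollary}[Instance optimality]\label{cor}
Let Assumption \ref{ass} hold, and let $\varepsilon\ge0$ and $v\in\N$. Suppose that for every distribution $\nu\le K\mu$ some estimator based on $v$ observations is $\varepsilon$-accurate at both $\mu$ and $\nu$. This estimator may depend on $\mu$ and $\nu$. If $u\ge2K\kappa v$, then
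\[
\pr\big[\,|\Rr(\hmu^{*n})-\Rr(\mu^{*n})|\le2\varepsilon\,\big]\ge1-\delta .
\]
\end{corollary}

The logarithmic factors cannot be removed.

\begin{theorem}[Sharpness]\label{thm:sharp}
There are absolute constants $c,C>0$ such that the following assertions hold.
\begin{itemize}
\item[(i)] Whenever $\kappa_2(p)\ge C$, there are a finitely supported $\mu$ on $[0,\infty)$ and a cash additive $\rho$, trimmed at $p$, such that with probability at least $1/10$,
\[
\Rr(\hmu^{*n})>\sup\big\{\Rr(\nu^{*n}):\chi^2(\nu|\mu)\le c\,\kappa_2(p)/u\big\}.
\]
\item[(ii)] There is a coherent distortion risk measure $\rho$ with $\rho(\cE)\le4/3$, not depending on $n$ or $u$, with the following property. Whenever $u/n\ge C$, there is a finitely supported $\mu$ on $[0,\infty)$ such that with probability at least $1/10$,
\[
\Rr(\hmu^{*n})<\inf\big\{\Rr(\nu^{*n}):\chi^2(\nu|\mu)\le c\log(u/n)/u\big\}.
\]
\end{itemize}
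\end{theorem}

\begin{remark}
The distributions $\nu_\pm$ depend on $\mu$ and on the sample, so they do not provide computable confidence bounds. We have not tried to make $K$ small. Corollary \ref{cor} leaves room for gains from a correctly specified model that excludes the alternatives $\nu$. Also, part (ii) of Theorem \ref{thm:sharp} does not say that the factor $\log(u/n)$ is needed for every coherent risk measure. We do not decide this for the Average Value at Risk.
\end{remark}

\section{Illustration of the results}\label{sec:illu}

\subsection{Value at Risk}

The risk measure $\VaR_\alpha$ is trimmed at $p=\min\{\alpha,1-\alpha,1/4\}$. So (\ref{eq:main}) holds with $\kappa\le\log(2+1/p)$, even for claims without a mean. If $u=O(n)$, then $\kappa=O(\log\log(1/p))$.

Pinsker's inequality bounds the total variation distance of $\nu_\pm^{*n}$ from $\mu^{*n}$ by $\varepsilon:=(K\kappa n/u)^{1/2}$. Hence, if $\varepsilon<p$, then for every $\mu$, with probability at least $1-\delta$,
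\begin{equation}\label{eq:level}
\VaR_{\alpha-\varepsilon}(\mu^{*n})\le\VaR_\alpha(\hmu^{*n})\le\VaR_{\alpha+\varepsilon}(\mu^{*n}).
\end{equation}

The estimated normal approximation does not satisfy (\ref{eq:main}). Let $\mu$ be the Bernoulli distribution with parameter $1/n$, let $\alpha=0.99$, and let $n$ and $u/n$ tend to infinity. By Poisson approximation, both bounds in (\ref{eq:level}), and hence both bounds in (\ref{eq:main}), eventually equal $4$. The estimated normal approximation tends to $1+\Phi^{-1}(0.99)\approx3.33$ in probability.

\subsection{Coherent risk measures}

Let $\varphi:[0,1]\to[0,1]$ be concave and nondecreasing with $\varphi(0)=0$ and $\varphi(1)=1$. The associated distortion risk measure is coherent, and for $X\ge0$ it is given by
\begin{equation}\label{eq:dist}
\rho(X)=\int_0^\infty\varphi(\pr[X>x])\,dx .
\end{equation}
In this notation the condition used in \cite{LZ15} reads $\varphi(t)\le Lt^\beta$. It implies $\rho(\cE)\le L/\beta$. For the Average Value at Risk, $\AVaR_\alpha(\cE)=1+\log\frac1{1-\alpha}$.

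A real-valued law-invariant coherent risk measure on $L^r$, $1\le r<\infty$, extends to $L^1$ (see \cite{FS}) and is finite at $\cE$. This covers one-sided moment risk measures and expectiles. In all these cases $\kappa$ is bounded when $u=O(n)$.

\subsection{Pareto-type claims}

Let $\rho=\AVaR_\alpha$ and $u=O(n)$, and let the claims be nonnegative with tail function $\overline F$. Couple the summands through their quantiles. Then (\ref{eq:main}) shows that, with probability at least $1-\delta$, the error in the individual premium $\frac1n\Rr(\mu^{*n})$ is at most
\[
\frac1{1-\alpha}\int_0^\infty\min\Big\{K\overline F(x),\ \big(K\kappa\overline F(x)/u\big)^{1/2}\Big\}\,dx .
\]
If $\overline F(x)=O(x^{-a})$ with $a>2$, this is $O(u^{-1/2})$, in agreement with (\ref{eq:LZ}). For $1<a<2$ it is $O(u^{1/a-1})$.

\section{Proofs}\label{sec:proofs}

Put $\lambda:=n/u$ and fix $\delta$. The letters $c,C$ denote positive constants that depend at most on $\delta$. We say that a statement holds \emph{typically} if it fails with probability at most an absolute multiple of $\delta$. For example, a nonnegative random variable is typically at most $C$ times its mean. It suffices to prove that the assertions of Theorems \ref{thm:coh} and \ref{thm:var} hold typically.

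Let $q$ be the left-continuous quantile function of $\mu$. We may assume $Y_i=q(V_i)$, where the $V_i$ are independent and uniform on $(0,1)$, with empirical distribution function $\hG$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and the inner product of $L^2(0,1)$, and we set
\[
If(t):=\int_0^tf(v)\,dv,\qquad\tau(t):=\min\{t,1-t\}.
\]
For a probability measure on $(0,1)$ with distribution function $G$, or with density $r$, its image under $q$ is denoted by $\mu_G$ or $\mu_r$. Thus $\hmu=\mu_{\hG}$. Since $d\mu_r/d\mu$ is a conditional expectation of $r$,
\begin{equation}\label{eq:push}
\mu_r\le\|r\|_\infty\,\mu\qquad\text{and}\qquad\chi^2(\mu_r|\mu)\le\|r-1\|^2 .
\end{equation}

We use three standard facts.
\begin{itemize}
\item Bernstein's inequality \cite[Section 2.8]{BLM}: if $X_i\le b$ are independent and $\sum_i\ex[X_i^2]\le w$, then $\sum_i(X_i-\ex X_i)$ exceeds $\sqrt{2wx}+bx/3$ with probability at most $e^{-x}$.
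\item The Kolmogorov distance between a distribution and the empirical distribution of $N$ independent draws from it has fourth moment at most $N^{-2}$. This follows from the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Massart}.
\item By Doob's inequality for the martingale $(\hG(v)-v)/(1-v)$ and by symmetry,
\begin{equation}\label{eq:doob}
\ex\Big[\sup_{\tau(v)\le t}|\hG(v)-v|^2\Big]\le16\,t/u,\qquad 0<t\le1/2 .
\end{equation}
\end{itemize}

\subsection{A comparison lemma for convolution powers}

For distributions $\fm,\fm'$ on $\R$ and $\ell>0$, write $\fm\preceq_\ell\fm'$ if there are a constant $A\ge0$ and jointly defined random variables $S\sim\fm$, $S'\sim\fm'$ and $\cE$, the last one standard exponential, with
\[
S\le S'+A(\cE-\ell).
\]
The relation persists when $\ell$ is decreased. It implies
\begin{equation}\label{eq:tail}
\fm(x,\infty)\le\fm'(x,\infty)+e^{-\ell}\qquad\text{for all }x\in\R .
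\end{equation}

For $t_0\in(0,1/2]$ and $B=(t_0,1-t_0)$ let $q_B(v):=\int_B\one_{\{t<v\}}\,dq(t)$. This is a winsorized version of $q$, up to an additive constant. Its variance is
\begin{equation}\label{eq:sB}
s_B^2=\int_B\int_B(t\wedge t')(1-t\vee t')\,dq(t)\,dq(t').
\end{equation}
Let $h_B:=(q_B-\int q_B)/s_B$, with $h_B:=0$ if $s_B=0$. The function $h_B$ is nondecreasing, and it is constant on $(0,t_0]$ and on $[1-t_0,1)$. Therefore
\begin{equation}\label{eq:hB}
|h_B|\le t_0^{-1/2},\qquad-t_0^{-1/2}\tau\le Ih_B\le0 .
\end{equation}
By Fubini's theorem,
\begin{equation}\label{eq:fub}
-\int_BIf\,dq=\langle f,q_B\rangle=s_B\langle f,h_B\rangle\qquad\text{whenever }\int_0^1f=0 .
\end{equation}

\begin{lemma}\label{lem:comp}
Let $G,R$ be distribution functions of probability measures on $(0,1)$, and let $\varepsilon,\gamma>0$. Assume that
\begin{itemize}
\item[(a)] $R\le G$ outside $B$;
\item[(b)] $|R-G|\le\varepsilon\tau$ on $B$;
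\item[(c)] $\int_B(G-R)\,dq\ge\gamma s_B$.
\end{itemize}
Then $\mu_G^{*n}\preceq_\ell\mu_R^{*n}$ for
\[
\ell=\frac{n\gamma^2}{8(\varepsilon+\gamma t_0^{-1/2})}\,.
\]
If $t_0=1/2$, then (a) alone implies this relation for every $\ell$.
\end{lemma}

\begin{proof}
Let $W_1,\dots,W_n$ be independent and uniform on $(0,1)$. Put $S:=\sum_iq(G^{-1}(W_i))$ and $S':=\sum_iq(R^{-1}(W_i))$. With $\xi_i(t):=\one_{\{R(t)<W_i\}}-\one_{\{G(t)<W_i\}}$ we have $S'-S=\sum_i\int\xi_i\,dq$. By (a),
\[
S-S'\le-\sum_{i=1}^nD_i,\qquad\text{where }D_i:=\int_B\xi_i\,dq .
\]
If $s:=s_B=0$, in particular if $B$ is empty, then $D_i=0$ and we take $A=0$. Now let $s>0$. By (c), $\ex D_i\ge\gamma s$. By (\ref{eq:hB}), $|D_i|\le\int_Bdq\le2st_0^{-1/2}$.

If $t,t'\in B$ lie on the same side of $1/2$, then (b) gives
\[
\ex|\xi_i(t)\xi_i(t')|\le\varepsilon\min\{\tau(t),\tau(t')\}\le2\varepsilon(t\wedge t')(1-t\vee t').
\]
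Splitting the integral $D_i$ at $1/2$ and using (\ref{eq:sB}), we get $\ex[D_i^2]\le4\varepsilon s^2$. By Bernstein's inequality, for every $x>0$, with probability at least $1-e^{-x}$,
\[
S-S'\le-n\gamma s+\sqrt{8n\varepsilon s^2x}+st_0^{-1/2}x
\le-\frac{n\gamma s}2+\frac{4s}{\gamma}\big(\varepsilon+\gamma t_0^{-1/2}\big)x .
\]
The right-hand side equals $A(x-\ell)$, where $A$ is the coefficient of $x$. Thus $S-S'$ is stochastically dominated by $A(\cE-\ell)$. On an enlarged probability space this domination holds almost surely.
\end{proof}

\subsection{Construction of a dominating distribution}

Fix a nonrandom partition of $(0,1)$ into finitely many intervals, called cells. Let $\Pi$ be the operator of averaging over cells, and let $1+g$ be the histogram density of $V_1,\dots,V_u$. Then
\begin{equation}\label{eq:hist}
\langle g,\phi\rangle=\frac1u\sum_{i=1}^u\Pi\phi(V_i)-\int_0^1\phi,\qquad\phi\in L^2(0,1).
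\end{equation}
For the trivial partition, $g=0$. Put $\Xi:=\hG-I(1+g)$. For $t\in\cD:=\{1/2,1/4,1/8,\dots\}$ define
\[
z_t:=\frac1t\sup_{t/2\le\tau(v)\le t}|\Xi(v)|,\qquad e_t:=\one_{(1-t/2,\,1-t/4)}-\one_{(t/4,\,t/2)} .
\]
The functions $e_t$ have disjoint supports. They satisfy $-t/4\le Ie_t\le0$, with $Ie_t=-t/4$ on $\{\tau\ge t/2\}$. Sums over $t$ will always run through $\cD$.

The function $I(1+g)$ is the conditional expectation of $\hG$ given the cell counts. So (\ref{eq:doob}) and Jensen's inequality yield
\begin{equation}\label{eq:z}
\ex[z_t^2]\le64/(ut).
\end{equation}
Finally, let $\theta:=(1+\delta^{-1/2})u^{-1/2}$.

\begin{lemma}\label{lem:constr}
There is a constant $M\ge2$, depending only on $\delta$, with the following property. Let $u\ge2M$, and let $t_*$ be the smallest element of $\cD$ with $t_*\ge M/u$. Let $t_0\in\cD$ with $t_0\ge t_*$, and let $B=(t_0,1-t_0)$. Assume $\pr[\|g\|_\infty>1/4]\le\delta$. Then typically
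\begin{equation}\label{eq:small}
\|g\|_\infty\le\tfrac14,\qquad\theta\|h_B\|_\infty\le\tfrac14,\qquad z_t\le\tfrac18\quad(t\ge t_*),
\end{equation}
and there is a probability density
\begin{equation}\label{eq:r}
r=1+g+\theta h_B+4\sum_{t_*\le t\le t_0}z_te_t+d,\qquad\|d\|_\infty\le C,\quad\|d\|_1\le C/u,
\end{equation}
such that $\hmu^{*n}\preceq_\ell\mu_r^{*n}$ for $\ell=c\lambda\sqrt{ut_0}$. If $t_0=1/2$, the relation holds for every $\ell$.
\end{lemma}

\begin{proof}
For large $M$, (\ref{eq:small}) holds typically by (\ref{eq:hB}), (\ref{eq:z}) and a union bound. Typically we also have $\max_iV_i\le1-\delta/u$.

Let $r_0$ be the right-hand side of (\ref{eq:r}) without $d$. By (\ref{eq:small}) it is a probability density bounded by $2$. We obtain $r$ by removing the mass of $r_0$ on $\{\tau<t_*/2\}$ and spreading it uniformly over $(1-\delta/u,1)$. This mass is at most $2t_*\le4M/u$, so $d:=r-r_0$ satisfies the stated bounds. We check the conditions of Lemma \ref{lem:comp} for $G=\hG$ and $R=Ir$. Note that $R\le Ir_0$ on $(0,1-\delta/u]$ and that
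\begin{equation}\label{eq:diff}
\hG-Ir_0=\Xi-\theta Ih_B-4\sum_{t_*\le t\le t_0}z_tIe_t .
\end{equation}

(a): Let $t_*\le t\le t_0$. On $\{t/2\le\tau\le t\}$ the right-hand side of (\ref{eq:diff}) is at least $\Xi+tz_t\ge0$. Hence $R\le\hG$ on $\{t_*/2\le\tau\le t_0\}$. On $(0,t_*/2)$ we have $R=0$. On $[1-t_*/2,1-\delta/u]$ the function $R$ is constant, and to the right of this interval $\hG=1$. So (a) holds.

(b): On $B$ we have $\tau>t_0$ and $|R-Ir_0|\le t_*$. By (\ref{eq:hB}) and (\ref{eq:diff}),
\[
\frac{|\hG-R|}{\tau}\le2\sum_{t>t_0}z_t+\frac{\theta}{\sqrt{t_0}}+\frac1{t_0}\sum_{t_*\le t\le t_0}tz_t+\frac{t_*}{t_0}\qquad\text{on }B .
\]
By (\ref{eq:z}), the right-hand side has mean at most $C(ut_0)^{-1/2}$. Thus (b) holds typically with $\varepsilon=C(ut_0)^{-1/2}$.

(c): By (\ref{eq:fub}) and (\ref{eq:diff}), $\int_B(\hG-R)\,dq\ge\int_B\Xi\,dq+\theta s_B$. By Fubini's theorem and (\ref{eq:hist}),
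\[
\int_B\Xi\,dq=-\frac1u\sum_{i=1}^u(q_B-\Pi q_B)(V_i).
\]
This has mean zero and variance at most $s_B^2/u$. By Chebyshev's inequality, (c) holds typically with $\gamma=u^{-1/2}$. Lemma \ref{lem:comp} now gives the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:coh}}

We first show, for arbitrary $\mu$ and $\ell\ge1$, that typically there is a density $r$ with
\begin{equation}\label{eq:A}
r\le C,\qquad\|r-1\|^2\le C\kappa_1(\ell)/u,\qquad\hmu^{*n}\preceq_\ell\mu_r^{*n}.
\end{equation}
If $u<2M$, take the uniform density on $(1-\delta/u,1)$. Then typically $Ir\le\hG$ everywhere, and (\ref{eq:A}) follows from Lemma \ref{lem:comp} with $t_0=1/2$.

If $u\ge2M$, apply Lemma \ref{lem:constr} with the trivial partition. Let $t_0$ be the smallest element of $\cD$ with $t_0\ge t_*$ and $c\lambda\sqrt{ut_0}\ge\ell$, and let $t_0=1/2$ if there is none. Then $ut_0\le\min\{u,C(1+\ell/\lambda)^2\}$, so the sum in (\ref{eq:r}) has at most $C\kappa_1(\ell)$ terms. Moreover,
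\[
\|r-1\|^2\le\frac Cu+C\sum_{t_*\le t\le t_0}tz_t^2 .
\]
Together with (\ref{eq:z}) this proves (\ref{eq:A}).

Now let $\mu$ have a finite mean and put $\nu_+:=\mu_r$. By (\ref{eq:push}), $\nu_+$ belongs to the required set. Realize the triple $(S,S',\cE)$ from the definition of $\preceq_\ell$ on the underlying atomless space. For every law-invariant coherent $\rho$ with $\rho(\cE)\le\ell$,
\[
\Rr(\hmu^{*n})=\rho(S)\le\rho(S')+A(\rho(\cE)-\ell)\le\Rr(\nu_+^{*n}).
\]
Applying (\ref{eq:A}) to the claims $-Y_i$ and changing signs, we obtain $\nu_-$ with $\nu_-^{*n}\preceq_\ell\hmu^{*n}$. The lower bound follows in the same way.\qed

\subsection{Three lemmas on influence functions}

For Theorem \ref{thm:var}, two things remain to be done. We have to remove the term $e^{-\ell}$ from (\ref{eq:tail}), and we have to remove the factor $\log(1/\lambda)$ from (\ref{eq:A}) when $\lambda$ is small. For a Borel set $H\subset\R$ let
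\[
\psi_H(v):=\mu^{*(n-1)}(H-q(v))-\mu^{*n}(H),\qquad v\in(0,1).
\]
Then $\int_0^1\psi_H=0$ and $|\psi_H|\le1$.

\begin{lemma}\label{lem:taylor}
We have $n\|\psi_H\|^2\le\mu^{*n}(H)(1-\mu^{*n}(H))$. If $1+f$ is a probability density with $n\|f\|^2\le1$, then
\[
\big|\mu_{1+f}^{*n}(H)-\mu^{*n}(H)-n\langle f,\psi_H\rangle\big|\le n\|f\|^2 .
\]
\end{lemma}

\begin{proof}
Let $W_1,\dots,W_n$ be independent and uniform. The variable $\sum_i\psi_H(W_i)$ is the orthogonal projection of $\one_H(\sum_iq(W_i))-\mu^{*n}(H)$ onto the sums of functions of one variable. This gives the first claim. The variable $\prod_i(1+f(W_i))-1-\sum_if(W_i)$ has second moment $(1+\|f\|^2)^n-1-n\|f\|^2\le(n\|f\|^2)^2$. This gives the second claim.
\end{proof}

In the next two lemmas $\mu$ is atomless. For $a\in[0,1]$ choose nested right half-lines $H_a$ with $\mu^{*n}(H_a)=a$, where $H_0=\emptyset$ and $H_1=\R$. Every right half-line agrees with some $H_a$ up to a $\mu^{*n}$-null set. The functions $\psi_a:=\psi_{H_a}$ are nondecreasing. By Lemma \ref{lem:taylor},
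\begin{equation}\label{eq:incr}
n\|\psi_a\|^2\le1/4,\qquad n\|\psi_a-\psi_b\|^2\le|a-b| .
\end{equation}

The first step of the following proof is an analogue of the fact that a half-space of the discrete cube has substantial Fourier weight in degrees at most one \cite{GL}.

\begin{lemma}\label{lem:raise}
There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $\mu$ be atomless, $p\in(0,1/4]$ and
\begin{equation}\label{eq:eta}
\eta:=c_0\,p^{20}\min\{1,\sqrt\lambda\}.
\end{equation}
Then there is a distribution $\mu'\le2\mu$ with $\chi^2(\mu'|\mu)\le1/u$ such that every distribution $\fm$ with $\fm(x,\infty)\le\mu^{*n}(x,\infty)+\eta$ for all $x$ satisfies
\[
\VaR_\alpha(\fm)\le\VaR_\alpha((\mu')^{*n})\qquad\text{for all }\alpha\in[p,1-p].
\]
\end{lemma}

\begin{proof}
All constants in this proof are absolute. Put $p':=p/2$, fix $a\in[p',1-p']$, and let $w:=\sqrt n\|\psi_a\|$.

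\emph{Step 1: $w\ge cp^{5/2}$.} Let $X_1,\dots,X_n$ be i.i.d.\ with law $\mu$ and partial sums $S_k$. Write $H_a=(x,\infty)$ and consider the interval
\[
Q:=\big\{y\in\R:\ |\pr[S_{n-1}+y>x]-a|\le p'/2\big\}.
\]
By Chebyshev's inequality, some $X_i$ lies outside $Q$ with probability at most $(2w/p')^2$. We may assume that this bound is at most $p'/4$, since otherwise the claim holds. Then $Q$ is nonempty, and it has a finite length $b$.

Let $T_k$ be the partial sums of the $X_i$ projected onto the closure of $Q$, and let $\sigma^2$ be the variance of $T:=T_n$. For $y<y'$ in $Q$, each of the events $\{T_{n-1}>x-y\}$ and $\{T_{n-1}\le x-y'\}$ has probability at least $p'/4$. Hence $\sigma^2\ge p'b^2/8$, and
\[
\ex[(T-\ex T)^4]\le3\sigma^4+b^2\sigma^2\le11\sigma^4/p'.
\]
Also $\pr[T>x]\in[3p'/4,1-3p'/4]$, so $\sigma>0$. H\"older's inequality gives $\ex|T-\ex T|\ge\sigma\sqrt{p'/11}$.

The function $t\mapsto\int_{1-t}^1(\VaR_\alpha(T)-\ex T)\,d\alpha$ is concave, vanishes at $0$ and $1$, and has maximum $\frac12\ex|T-\ex T|$. Its value at $\pr[T>x]$ is $\Cov(T,\one_{\{T>x\}})$. Therefore
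\[
\frac{3p'}8\,\sigma\sqrt{p'/11}\le\Cov(T,\one_{\{T>x\}})\le\Cov(T,\one_{\{S_n>x\}})+\frac{2w}{p'}\,\sigma\le\sigma w\Big(1+\frac2{p'}\Big).
\]
In the last step we applied the Cauchy--Schwarz inequality to each summand of $T$ and $\psi_a$. Step 1 follows.

\emph{Step 2.} Let $h:=\sqrt n\int_0^1\psi_t\,dt$. This function is nondecreasing, has integral zero, and satisfies $\|h\|\le1$ and $|h|\le\sqrt n$. Centered nondecreasing functions have nonnegative inner products, so $\langle\psi_a,\psi_t\rangle\ge0$ for all $t$. By (\ref{eq:incr}), $n\langle\psi_a,\psi_t\rangle\ge w^2/2$ if $|a-t|\le w^2/4$. Hence, for some $c'\in(0,1]$,
\[
\sqrt n\langle h,\psi_a\rangle\ge w^4/8\ge c'p^{10}.
\]
Put $\zeta:=\frac12c'p^{10}\min\{1,\sqrt\lambda\}$ and $\mu':=\mu_{1+\zeta h/\sqrt n}$. Then $\mu'\le2\mu$ and $\chi^2(\mu'|\mu)\le1/u$, and $\mu'$ is stochastically larger than $\mu$. With $c_0:=(c')^2/4$, Lemma \ref{lem:taylor} gives
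\begin{equation}\label{eq:gain}
(\mu')^{*n}(H_a)\ge a+\zeta c'p^{10}-\zeta^2\ge a+\eta\qquad\text{for all }a\in[p',1-p'].
\end{equation}

Now let $\alpha\in[p,1-p]$, $x:=\VaR_\alpha((\mu')^{*n})$ and $a:=\mu^{*n}(x,\infty)$. Then $a\le1-\alpha\le1-p$. If $a\ge p'$, then $a+\eta\le1-\alpha$ by (\ref{eq:gain}). If $a<p'$, then $a+\eta\le p\le1-\alpha$. In both cases $\fm(x,\infty)\le1-\alpha$, as required.
\end{proof}

The last lemma says that away from the extreme claims, all the functions $\psi_a$ are nearly affine in the claim size.

\begin{lemma}\label{lem:affine}
Let $\mu$ be atomless, $\beta\in(0,1/2]$, and $t_1\in\cD$ with $nt_1\ge\beta^{-8}$ or $t_1=1/2$. Put $B_1:=(t_1,1-t_1)$. There is a subspace $\cV\subset L^2(0,1)$ of dimension at most four that contains the indicators of $(0,t_1]$, $B_1$ and $[1-t_1,1)$ and has the following properties.
\begin{itemize}
\item[(i)] $\|\phi\|_\infty\le4\sqrt n\|\phi\|$ for all $\phi\in\cV$.
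\item[(ii)] Let $P$ be the orthogonal projection onto $\cV$. Then $\Lambda\phi:=(\phi-P\phi)\one_{B_1}$ is an orthogonal projection, and for all $a\in[0,1]$,
\[
\|\Lambda\psi_a\|_\infty\le3,\qquad\sqrt n\|\Lambda\psi_a\|\le C\beta .
\]
\end{itemize}
\end{lemma}

\begin{proof}
If $t_1=1/2$, let $\cV$ be spanned by the indicators; then $\Lambda=0$. Now let $t_1\le1/4$ and $h:=h_{B_1}$. Let $\tilde h$ be equal to $h$ minus its average over $B_1$ on $B_1$, and zero elsewhere. Let $\cV$ be spanned by the three indicators and, if $\|\tilde h\|\ge\beta$, also by $\tilde h$.

These functions are orthogonal. By (\ref{eq:hB}), each is bounded by $2\sqrt n$ after normalization. This gives (i). Each of them is supported in $B_1$ or in its complement, so $\Lambda$ is an orthogonal projection. By (i) and (\ref{eq:incr}), the function $\phi:=\Lambda\psi_a$ is bounded by $3$.

For the last claim we may assume $\sqrt n\|\phi\|\ge3\beta$. Put
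\[
f:=\frac{\beta}{\sqrt n}\,\frac{\phi}{\|\phi\|},\qquad\gamma:=\frac{\beta^2}{\sqrt n}\,.
\]
Then $|f|\le1$, $\int_0^1f=0$, and $f$ vanishes outside $B_1$. Moreover $|\langle f,h\rangle|=|\langle f,\tilde h\rangle|\le\gamma$, because either $f\perp\tilde h$ or $\|\tilde h\|<\beta$.

We apply Lemma \ref{lem:comp} on $B_1$ to $G=I(1+f)$ and $R=I(1+2\gamma h)$; note that $2\gamma|h|\le2\beta^6\le1$. Outside $B_1$ we have $G(t)=t\ge R(t)$. On $B_1$,
\[
|G-R|\le\|f\|\sqrt\tau+2\gamma t_1^{-1/2}\tau\le3\beta^5\tau .
\]
Condition (c) follows from (\ref{eq:fub}). Since $n\gamma^2=\beta^4$ and $\gamma t_1^{-1/2}\le\beta^6$, the lemma and (\ref{eq:tail}) give
\[
\mu_{1+f}^{*n}(H_a)\le\mu_{1+2\gamma h}^{*n}(H_a)+e^{-1/(32\beta)}.
\]
Expanding both sides by Lemma \ref{lem:taylor}, we get
\[
\beta\sqrt n\|\phi\|=n\langle f,\psi_a\rangle\le\beta^2+2\gamma n\|\psi_a\|+4n\gamma^2+e^{-1/(32\beta)}\le C\beta^2 .\qedhere
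\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:var}}

\emph{Reductions.} It suffices to find, typically, a density $r$ with $r\le C$ and $\|r-1\|^2\le C\kappa_2(p)/u$ such that
\begin{equation}\label{eq:ae}
\VaR_\alpha(\hmu^{*n})\le\VaR_\alpha(\mu_r^{*n})\qquad\text{for almost all }\alpha\in[p,1-p].
\end{equation}
Indeed, a change of sign gives the lower bound for almost all $\alpha$. Left-continuity extends both bounds to $(p,1-p]$. We then replace $p$ by $p/2$, which changes $\kappa_2(p)$ by a bounded factor.

We may also assume that $q$ is strictly increasing, so that $\mu$ is atomless. For general $q$, apply this case to $q_k(v):=q(v)+v/k$. By Fatou's lemma, typically a suitable density $r_k$ exists for infinitely many $k$. Along a subsequence, $r_k$ converges weakly in $L^2$ to a density $r$ that obeys the same bounds. The corresponding claim distributions and their convolution powers converge weakly. So the quantile functions converge almost everywhere, and (\ref{eq:ae}) passes to the limit.

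With $\eta$ as in (\ref{eq:eta}), it now suffices to find, typically, a density $r'$ with
\begin{equation}\label{eq:goal}
r'\le C,\qquad\|r'-1\|^2\le\frac{C\kappa_2(p)}u,\qquad\hmu^{*n}(x,\infty)\le\mu_{r'}^{*n}(x,\infty)+\eta\quad(x\in\R).
\end{equation}
To see this, apply Lemma \ref{lem:raise} to $\mu_{r'}$ in place of $\mu$. It yields a density $r\le2r'$ that satisfies (\ref{eq:ae}) and $\|r-r'\|^2\le\|r'\|_\infty/u$.

Let $\beta:=c_1p^{80}$. The small constant $c_1\in(0,1)$ depends only on $\delta$ and is chosen in Case 2.

\medskip
\emph{Case 1: $\lambda\ge\beta^4$.} Use (\ref{eq:A}) and (\ref{eq:tail}) with $\ell=\log(1/\eta)$. We have
\[
\ell/\lambda\le C\big(2+\lambda^{-1}\log(1/p)\big)^2\qquad\text{and}\qquad\lambda^{-1}\log(1/p)\le c_1^{-4}p^{-321}.
\]
Hence $\kappa_1(\ell)\le C\kappa_2(p)$, and (\ref{eq:goal}) follows.

\medskip
\emph{Case 2: $\lambda<\beta^4$.} Here $u\ge1/\lambda\ge1/p$, so $\kappa_2(p)=\log(2+1/p)$. The constants $C$ below do not depend on $c_1$. By taking $c_1$ small, we may assume that $\lambda$ is smaller than any given constant depending on $\delta$.

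\emph{Step 1: a first density.} Let $t_1$ and $t_0$ be the smallest elements of $\cD$ with $nt_1\ge\beta^{-8}$ and $nt_0\ge\lambda^{-2}$, respectively. If there is no such element, take $1/2$. Then
\[
t_*\le t_1\le t_0,\qquad ut_1\ge1/(2\lambda),\qquad ut_0\le2\lambda^{-3}.
\]
Let $k:=\lceil\log^2(1/\lambda)\rceil$. For each $t\in\cD$ with $t_1<t\le t_0$, divide each of the two intervals that form $\{t/2<\tau<t\}$ into $k$ equal cells. The remaining cells are $(0,t_1]$, $[1-t_1,1)$ and, if it is nonempty, $B=(t_0,1-t_0)$.

There are at most $C\log^3(1/\lambda)$ cells, so $\ex\|g\|^2\le C\log^3(1/\lambda)/u$. Chebyshev's inequality in each cell gives $\pr[\|g\|_\infty>1/4]\le Ck^2\lambda\le\delta$. Thus Lemma \ref{lem:constr} applies. Typically it yields a density $r$ of the form (\ref{eq:r}) with
\begin{equation}\label{eq:first}
n\|r-1\|^2\le C\lambda\log^3(1/\lambda),\qquad\hmu^{*n}(x,\infty)\le\mu_r^{*n}(x,\infty)+e^{-c/\sqrt\lambda}\quad(x\in\R).
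\end{equation}

The fine cells improve (\ref{eq:z}). On a cell that contains $N$ sample points, $\sup|u\Xi|$ is $N$ times the Kolmogorov distance for $N$ uniform points. Its fourth moment is therefore at most $\ex[N^2]$. Let $t_1<t\le t_0$, so that $ut\ge2k$. Summing over the $2k$ cells that belong to $t$ gives $\ex[(utz_t)^4]\le C(ut)^2/k$. Hence $\ex[tz_t^2]\le C/(u\sqrt k)$, and
\begin{equation}\label{eq:fine}
\sum_{t_1<t\le t_0}\ex[tz_t^2]\le C/u .
\end{equation}

\emph{Step 2: a density closer to $1$.} With $P$ from Lemma \ref{lem:affine}, put
\[
r':=1+Pg+\theta h_B+4\sum_{\max\{t_*,\beta/n\}\le t\le t_0}z_te_t .
\]
Applying (\ref{eq:hist}) to an orthonormal basis of $\cV$ gives $\ex\|Pg\|^2\le4/u$. So typically $\|Pg\|_\infty\le C\sqrt\lambda\le1/4$. Since $1\in\cV$, we have $\int_0^1Pg=0$. By (\ref{eq:small}), $r'$ is a probability density bounded by $2$.

At most $C\log(1/\beta)$ elements of $\cD$ lie in $[\beta/n,t_1]$. By (\ref{eq:z}) and (\ref{eq:fine}), typically
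\begin{equation}\label{eq:second}
\|r'-1\|^2\le C\log(1/\beta)/u .
\end{equation}
Once $c_1$ is fixed, this is the second condition in (\ref{eq:goal}).

\emph{Step 3: comparison of the two densities.} By (\ref{eq:z}) and (\ref{eq:r}), typically
\[
n\|r-r'-(g-Pg)\|_1\le n\|d\|_1+2n\sum_{t_*\le t<\beta/n}tz_t\le C\lambda+C\sqrt{\beta\lambda}.
\]
The function $g$ is constant on the two outer cells, and their indicators lie in $\cV$. Hence, by (\ref{eq:hist}),
\[
Z(a):=n\langle g-Pg,\psi_a\rangle=n\langle g,\Lambda\psi_a\rangle=\lambda\sum_{i=1}^u\Pi\Lambda\psi_a(V_i),
\]
and the summands are centered. Lemma \ref{lem:taylor}, (\ref{eq:first}) and (\ref{eq:second}) now give
\begin{equation}\label{eq:compare}
\mu_r^{*n}(H_a)-\mu_{r'}^{*n}(H_a)\le Z(a)+C\sqrt{\beta\lambda}+C\lambda\log^3(1/\lambda),\qquad a\in[0,1].
\end{equation}

By Lemma \ref{lem:affine}, $\ex[Z(a)^2]\le C\lambda\beta^2$. The function $\Pi\Lambda(\psi_a-\psi_b)$ is bounded by $6$, and by (\ref{eq:incr}) its squared norm is at most $|a-b|/n$. So for $|a-b|\ge\lambda$,
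\[
\ex[(Z(a)-Z(b))^4]\le3\lambda^2|a-b|^2+36\lambda^3|a-b|\le39\lambda^2|a-b|^2 .
\]
Let $\Gamma_j:=2^{-j}\mathbb Z\cap[0,1]$. Choose $j_0\le j_1$ with $2^{-j_0}\in[\beta,2\beta)$ and $2^{-j_1}\in[\lambda,2\lambda)$. We bound the maximum over $\Gamma_{j_0}$ by second moments, and the largest increment between neighbours in $\Gamma_j$ by fourth moments. This gives
\[
\ex\Big[\max_{\Gamma_{j_1}}|Z|\Big]\le C(2^{j_0}\lambda\beta^2)^{1/2}+C\sum_{j_0<j\le j_1}(2^j\lambda^24^{-j})^{1/4}\le C\beta^{1/4}\sqrt\lambda .
\]
Since $\lambda\le\beta$, we also have $\lambda\log^3(1/\lambda)\le C\beta^{1/4}\sqrt\lambda$. Thus, typically, the right-hand side of (\ref{eq:compare}) is at most $C\beta^{1/4}\sqrt\lambda$ for all $a\in\Gamma_{j_1}$.

For neighbours $a<b$ in $\Gamma_{j_1}$, Lemma \ref{lem:taylor} and (\ref{eq:second}) show that $\mu_{r'}^{*n}(H_b\setminus H_a)\le C\lambda\log(1/\lambda)$. By monotonicity, the bound therefore extends to all right half-lines. Together with (\ref{eq:first}) we obtain
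\[
\hmu^{*n}(x,\infty)\le\mu_{r'}^{*n}(x,\infty)+Cc_1^{1/4}p^{20}\sqrt\lambda\qquad(x\in\R).
\]
For sufficiently small $c_1$ the last term is at most $\eta$. This proves (\ref{eq:goal}).\qed

\subsection{Proof of Corollary \ref{cor}}

Let $\nu\in\cU_K(\mu,\kappa/u)$, so that $\chi^2(\nu|\mu)\le1/(2v)$. The total variation distance of $\nu^{\otimes v}$ and $\mu^{\otimes v}$ is at most
\[
\tfrac12\big((1+\tfrac1{2v})^v-1\big)^{1/2}<\tfrac12 .
\]
Let $T$ be $\varepsilon$-accurate at $\mu$ and $\nu$. If the two premiums differed by more than $2\varepsilon$, the event $\{|T-\Rr(\mu^{*n})|\le\varepsilon\}$ would have probability at least $3/4$ under $\mu$ and at most $1/4$ under $\nu$. This is impossible. So both bounds in (\ref{eq:main}) lie within $2\varepsilon$ of $\Rr(\mu^{*n})$.\qed

\subsection{Proof of Theorem \ref{thm:sharp}}

Both examples have the following form. The index $j$ runs through $J$ consecutive integers. The distribution $\mu$ is supported by $0$ and by increasing positive numbers $y_j$. Its tail probabilities $t_j:=\mu[y_j,\infty)$ satisfy $t_{j+1}\le t_j/2$ and $M_0/u\le t_j\le1/4$, where $M_0$ is a large absolute constant. For $\nu\ll\mu$ put
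\[
Z_j(\nu):=\sqrt{u/t_j}\,\big(\nu[y_j,\infty)-t_j\big).
\]
The Gram matrix of the functions $t_j^{-1/2}\one_{[y_j,\infty)}$ in $L^2(\mu)$ has entries between $0$ and $2^{-|i-j|/2}$. Its norm is therefore at most $6$, and so
\begin{equation}\label{eq:gram}
\sum_jZ_j(\nu)^2\le6u\chi^2(\nu|\mu),\qquad\ex\Big[\Big(\sum_jZ_j(\hmu)\Big)^2\Big]\le6J .
\end{equation}
Call $j$ \emph{good} if $1/2\le Z_j(\hmu)\le\sqrt{ut_j}$. For large $M_0$, the Berry--Esseen theorem shows that each $j$ is good with probability at least $1/5$. Hence the event $\Omega_0$ that at least $J/10$ indices are good has probability at least $1/9$.

(i): Let $y_j:=(n+1)^j$ and $t_j:=2^{-j-2}\min\{1,\log(1/p)/n\}$, for those $j\ge0$ with $t_j\ge\max\{M_0/u,2p/n\}$. Write $\kappa:=\kappa_2(p)$. Then $J\ge\kappa/2$ if $\kappa$ is large. A sum of $n$ claims is smaller than $y_j$ exactly if each claim is. Thus
\[
\nu^{*n}[0,y_j)=(1-\nu[y_j,\infty))^n\qquad\text{for }\nu\ll\mu .
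\]
For a good $j$ we have $t_j\le\hmu[y_j,\infty)\le2t_j$, and therefore
\[
p\le e^{-4nt_j}\le\hmu^{*n}[0,y_j)\le e^{-2p}<1-p .
\]

Let $\mathcal B$ be the set of all $\nu$ with $\chi^2(\nu|\mu)\le\kappa/(500u)$. For $\nu\in\mathcal B$, (\ref{eq:gram}) gives $\sum_jZ_j(\nu)^2<J/40$. So on $\Omega_0$ there is a good $j$ with $Z_j(\nu)<1/2$. For this $j$ we can choose $\alpha\in[p,1-p]$ with $\hmu^{*n}[0,y_j)<\alpha\le\nu^{*n}[0,y_j)$. All claims are integers, so
\[
\VaR_\alpha(\hmu^{*n})\ge y_j\ge\VaR_\alpha(\nu^{*n})+1 .
\]
Now define
\[
\rho(X):=\inf_{\nu\in\mathcal B}\ \sup_{\alpha\in[p,1-p]}\big(\VaR_\alpha(X)-\VaR_\alpha(\nu^{*n})\big).
\]
This map is real-valued, cash additive and trimmed at $p$. We have $\Rr(\nu^{*n})\le0$ for all $\nu\in\mathcal B$, whereas $\Rr(\hmu^{*n})\ge1$ on $\Omega_0$.

(ii): Let $\varphi$ be the piecewise linear interpolation of $t^{3/4}$ at the points $16^{-j}$, $j\ge0$, with $\varphi(0)=0$. Let $\rho$ be the distortion risk measure (\ref{eq:dist}). The function $\varphi$ is concave and $\varphi(t)\le t^{3/4}$. Hence $\rho(\cE)\le4/3$ and $|\varphi(t)-\varphi(t')|\le|t-t'|^{3/4}$.

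Let $\lambda$ be small, and let $j$ run through the integers with $\lambda^{3/4}\le16^{-j}\le\lambda^{1/2}$. Then $J$ is of order $\log(1/\lambda)$. Put $t_j:=16^{-j}/n$, and let $y_j$ exceed the preceding point of the support by $2^j$. The largest claim $y$ is at most $2\lambda^{-3/16}$.

Suppose that $\nu\ll\mu$ and $m:=n\nu(0,\infty)\le2\sqrt\lambda$. The probability that at least $k$ of $n$ claims are positive is at most $m^k$. With Bonferroni's inequality this gives $|\nu^{*n}(x,\infty)-n\nu(x,\infty)|\le m^2$ for $x\ge0$. It also gives $\nu^{*n}(ky,\infty)\le m^{k+1}$ for $k\ge1$. Since $ym^{3/2}=O(\lambda^{9/16})$, we obtain from (\ref{eq:dist})
\begin{equation}\label{eq:expand}
\Rr(\nu^{*n})=\sum_j2^j\varphi\big(16^{-j}+4^{-j}\sqrt\lambda\,Z_j(\nu)\big)+O(\lambda^{9/16}).
\end{equation}
The left and right slopes of $\varphi$ at $16^{-j}$ are $\frac{14}{15}2^j$ and $\frac{14}{15}2^{j-1}$. By concavity,
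\begin{equation}\label{eq:kink}
2^j\Big(\varphi\big(16^{-j}+4^{-j}\sqrt\lambda\,z\big)-\varphi(16^{-j})\Big)\le\frac{14}{15}\sqrt\lambda\,\Big(\frac34z-\frac14|z|\Big),
\end{equation}
with equality if $|z|\le\frac12\lambda^{-1/8}$.

By Chebyshev's inequality and (\ref{eq:gram}), the bounds $n\hmu(0,\infty)\le2\sqrt\lambda$ and $|\sum_jZ_j(\hmu)|\le J/200$ hold with probability tending to one as $\lambda\to0$. On $\Omega_0$ we have $\sum_j|Z_j(\hmu)|\ge J/20$. So with probability at least $1/10$, (\ref{eq:expand}) applies to $\hmu$ and
\[
\sum_j\Big(\frac34Z_j(\hmu)-\frac14|Z_j(\hmu)|\Big)\le-\frac J{120}.
\]
On the other hand, let $\chi^2(\nu|\mu)\le c\log(1/\lambda)/u$ with a small absolute constant $c$. Then (\ref{eq:gram}) gives $\sum_j|Z_j(\nu)|\le J/240$. For small $\lambda$, it follows that (\ref{eq:expand}) applies to $\nu$ and that equality holds in (\ref{eq:kink}) for every $z=Z_j(\nu)$. Uniformly in such $\nu$, we conclude that
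\[
\Rr(\nu^{*n})-\Rr(\hmu^{*n})\ge\frac{14}{15}\cdot\frac{J}{240}\,\sqrt\lambda-O(\lambda^{9/16}).
\]
The right-hand side is positive for small $\lambda$.\qed

\end{document}
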